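# Delay Independent Buffers for Single Source ABR Flow Control using Nonmonotone Multilevel Feedback Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilevel feedback policy sets the rate of an available bit rate (ABR) source from one delayed sample of the queue length. When the available bandwidth is unknown, the standard linear design needs a buffer proportional to the delay. We show that multilevel policies can avoid this growth. The model has one source, one exponential server, and Markov modulated cross traffic whose rates and mixing time obey known bounds.

For every $\epsilon>0$ we construct a single policy, with a buffer polynomial in $1/\epsilon$, that keeps idleness and loss below $\epsilon$ for all sufficiently long delays and all bandwidths outside a set of measure $\epsilon$. The guarantee holds from every initial state after polynomially many round trips. The policy uses a peak rate of order $1/\epsilon$ and a polynomially long sampling period, and it is not monotone. We also prove that, for small $\epsilon$, a policy whose rate is nonincreasing in the queue length can give this guarantee only with an exponentially large buffer or exponentially many round trips.

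**Key Words** Multilevel feedback policy, rate based ABR flow control, feedback delay, bandwidth-delay product, coalescing random walks.

## 1 Introduction

An ABR source should fill the bandwidth that other traffic leaves unused, without overflowing the switch buffer. It does not know this bandwidth, and its information about the queue is a round trip old. The simplest explicit rate scheme is a table: the switch samples its queue, looks up a rate, and returns that rate to the source.

Bhatnagar, Fu and Marcus [5] studied such multilevel policies in a stochastic queueing model. They tuned the table by two timescale simultaneous perturbation stochastic approximation (SPSA), separately for each traffic setting and delay. In their experiments, performance approaches that of a constant rate as the delay grows. This raises a question about the policy class itself. Can one table and one buffer use an unknown bandwidth efficiently, however long the delay is?

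The classical fluid calculation suggests not. Suppose the rate decreases linearly in the queue length with slope $\beta$, as in [6]. With delay $D$, the equilibrium is asymptotically stable only if $\beta D<\pi/2$. To have an equilibrium for each bandwidth in $[c_0,c_1]$, the buffer must then exceed $2(c_1-c_0)D/\pi$.

Other schemes give the controller more resources. They store past rates and use knowledge of the delay [2], [4], [14], keep credit counters [10], [11], or measure the available bandwidth directly [9]. A table does none of these things.

We show that a table nevertheless suffices in the single source, exponential service model of [5], given bounds on the rates and mixing time of the cross traffic. We measure performance by the sum of the idleness and loss rates. Theorem 2.1 makes this sum at most $\epsilon$, for all sufficiently long delays and all bandwidths outside a set of measure $\epsilon$. The buffer size, the sampling period and the settling time in round trips are polynomial in $1/\epsilon$. The peak rate is $O(1/\epsilon)$. None of these quantities depends on the delay.

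The table orders the *highest* rate when the buffer is full. This reverses the usual rule that more congestion should produce a lower rate, which is assumed, for example, in the recent general study [1]. Theorem 2.2 shows that some such reversal is necessary for polynomial bounds. For a nonincreasing table with the same guarantee, the product of buffer size and settling time is exponential in $1/\epsilon$ as $\epsilon\to0$, whatever the peak rate and sampling period. We know of no earlier result of either kind for policies that use only the delayed queue length.

Several ideas come from elsewhere. Delayed loops are known to store pulse patterns [7], and nonmonotone feedback can stabilize rapid oscillations [8]. Arranging successive round trips as rows of an array goes back to [3]. Our phase boundaries behave like the interfaces of a one dimensional voter model [13]. The task here is to make a pulse pattern form from an arbitrary state, survive the queueing noise, and acquire a density that matches the unknown bandwidth.

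Section 2 gives the model and the two theorems. Section 3 describes the policy, and Section 4 discusses limitations and open problems. The proofs are in the Appendix.

## 2 The Optimization Problem

A node holds at most $B\ge1$ packets and has exponential service times of rate 1. We generate services from a rate 1 Poisson process of *potential services*, which go unused when the node is empty.

The uncontrolled stream is a Markov modulated Poisson process with finite state modulating process $X(t)$. Fix constants $0<\rho_0<\rho_1<1$ and $0<\alpha\le1$.

**Condition (A)** All rates of the uncontrolled stream lie in $[\rho_0,\rho_1]$. The laws of $X(1)$ from any two initial states are at total variation distance at most $1-\alpha$.

Poisson streams with rate in $[\rho_0,\rho_1]$ satisfy this condition. The *available bandwidth* $c$ is one minus the stationary mean rate of the stream. It lies in $[c_0,c_1]$, where $c_0=1-\rho_1$ and $c_1=1-\rho_0$. A guaranteed minimum rate for the ABR source can be counted as part of the uncontrolled stream.

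A *design* consists of the buffer size $B$, a sampling period $T\ge1$, and a table $f:\{0,\dots,B\}\to[0,\infty)$. These tables are the multilevel policies (2.2) of [5], with the number of levels and the range of rates left to the designer.

Let $q(t)$ be the queue length and $q_n=q(nT)$. The information and propagation delays add up to $D=MT$ for an integer $M$. During *slot* $n$, the interval $(nT,(n+1)T]$, ABR packets reach the node as a Poisson process of rate

$$\lambda_n=f(q_{n-M}).\tag{2.1}$$

An initial state specifies $X(0)$ and $q_0,q_{-1},\dots,q_{-M}$. Put $m=M+1$. The sample at the end of slot $n$ determines the rate in slot $n+m$, so we call $m$ slots a *round trip*.

For an interval $(s,t]$, let $A$, $S$, $U$ and $R$ count its offered packets from both streams, potential services, unused services and rejected packets. Then

$$q(t)-q(s)=A-S+U-R.\tag{2.2}$$

The cost is the *waste* over the first $N$ slots,

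$$W_N=\frac{E\big[U(0,NT]+R(0,NT]\big]}{NT}.\tag{2.3}$$

If $W_N\le\epsilon$, the utilization is at least $1-\epsilon$ and the loss rate is at most $\epsilon$.

**Definition** Let $K$ be a positive integer. A design is *$(\epsilon,K)$-efficient* if there is a set $\mathcal E\subset[c_0,c_1]$ of Lebesgue measure at most $\epsilon$ such that $W_N\le\epsilon$ for

- every stream satisfying Condition (A) with $c\notin\mathcal E$,
- every delay $M\ge K$ and every horizon $N\ge Km$, and
- every initial state.

**Theorem 2.1** There is a constant $\gamma=\gamma(\rho_0,\rho_1,\alpha)$ with the following property. For every $\epsilon\in(0,1/2]$ there is an $(\epsilon,K)$-efficient design with $B,T,K\le\epsilon^{-\gamma}$. Its table takes only two values, $0$ and a peak rate $\Lambda\le\gamma/\epsilon$.

**Theorem 2.2** There is a constant $\delta=\delta(\rho_0,\rho_1)>0$ with the following property. If $0<\epsilon<\delta$, every $(\epsilon,K)$-efficient design with a nonincreasing table satisfies

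$$BK\ge e^{\delta/\epsilon}.$$

**Remark** The proof of Theorem 2.2 uses only Poisson cross traffic and the limit $M\to\infty$. It therefore concerns $K$ as a settling time, and remains true if the guarantee is required only for much longer delays.

Some growth of the buffer with $1/\epsilon$ is unavoidable. Every $(\epsilon,K)$-efficient design has $B\ge1/(1600\epsilon)$, as noted after Lemma A.6.

Because Theorem 2.1 is uniform in the initial state, it also covers slow changes of bandwidth. Divide time into prescribed blocks of at least $Km$ slots, each with its own stream satisfying Condition (A) and $c\notin\mathcal E$. The waste in every block is then at most $\epsilon$.

## 3 The Structured Policy

Let $L$ be a large integer, which will be of order $1/\epsilon$. Put $j_0=\lceil4/c_0\rceil$, and let $h$ be the smallest integer with $\rho_1^h\le L^{-3j_0-9}$. Since $h=O(\log L)$, there is an integer $k>10$, depending only on $\rho_0$ and $\rho_1$, such that

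$$\min\Big\{L^{-3j_0-9},\ \tfrac{c_0}{2}(\rho_0e^{-2})^h\Big\}\ge L^{10-k}\quad\text{for all }L\ge2.\tag{3.1}$$

Set

$$T=L^{4k+12},\qquad B=LT,\qquad \Lambda=L+2,\qquad K=L^{2k+4}.\tag{3.2}$$

For real $x\le3T$, define the *grade* $j(x)=\lfloor4(3T-x)/(c_0T)\rfloor$. The table is

$$f(x)=\begin{cases}\Lambda&\text{if }x>B-k,\\ \Lambda&\text{if }T<x\le3T\text{ and }L^{3j(x)}\text{ divides }x,\\ \Lambda&\text{if }x=h,\\ 0&\text{otherwise.}\end{cases}\tag{3.3}$$

The exceptional set is

$$\mathcal E=\{c\in[c_0,c_1]:\ |L-3-ac|\le5T^{-1/4}\text{ for some integer }a\ge1\}.\tag{3.4}$$

Only integers $a\le L/c_0$ contribute, so $\mathcal E$ has measure at most $10L^{-k-2}/c_0$.

We now explain informally how the table works. Call a slot a *burst* if its rate is $\Lambda$.

1. A burst fills the buffer from any starting level. By the first line of (3.3), it normally orders another burst one round trip later. It fails to do so with a small probability $\kappa$, when several services occur just before the sample.

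2. After a burst, the queue falls by about $cT$ per slot. It first drops below $3T$ after $\ell=\lceil(L-3)/c\rceil$ slots. Bursts spaced $\ell$ apart therefore keep the server busy and lose only a fraction $O(1/L)$ of the traffic. The set $\mathcal E$ consists of the bandwidths for which noise could change $\ell$.

3. The second line of (3.3) repairs long gaps. Service noise makes the low order digits of the queue length nearly uniform, so the divisibility test acts as a biased coin. The grading makes the first sample below $3T$ far more likely to order a burst than any later one. A new burst thus appears at distance $\ell$ from its predecessor.

4. The third line restarts the process in stretches that contain no bursts.

5. A burst that follows its predecessor too closely eventually disappears. If it is replaced, the replacement has the correct spacing, so the error moves on to the next burst. Such errors merge when they meet, and they become rare.

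The bursts in transit end up acting as a window of about $cD$ packets. This window is stored in the delay line, although neither the source nor the switch knows $c$ or $D$.

## 4 Conclusions and Extensions

For one source under Condition (A), a single multilevel table attains small idleness and loss, with a fixed buffer, for all sufficiently long delays and nearly all bandwidths. Monotone tables cannot do so unless the buffer or the settling time is exponentially large. When one table must serve a range of traffic conditions, restricting the search to monotone tables can therefore be very costly.

The construction shows what the policy class can achieve, and is not offered as a practical protocol. Its exponents are large and its traffic is bursty. We also do not show that a local method such as SPSA would find it.

Several problems remain open. We do not know whether the exceptional set can be removed, or whether the peak rate and sampling period can stay bounded as $\epsilon\to0$. Theorem 2.2 leaves open whether efficient monotone designs exist at all for small $\epsilon$. Finally, several sources with different delays would need a new mechanism, since each sample would then order several bursts.

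## Appendix: Convergence Analysis

We first analyze the design of Section 3. Fix a stream satisfying Condition (A) with $c\notin\mathcal E$, a delay $M\ge K$, a horizon $N\ge Km$, and an initial state. The letter $C$ denotes constants depending only on $\rho_0,\rho_1,\alpha$, and $L$ is assumed large in terms of these. Put

$$\Delta=T^{3/4},\qquad \nu=L^{10-k},\qquad \ell=\lceil(L-3)/c\rceil,\qquad y(a)=(L-ac)^+T.$$

Then $L-3\le\ell\le L/c_0$ and $y(2\ell)=0$. Since $c\notin\mathcal E$,

$$y(\ell-1)>3T+5\Delta,\qquad 2T<y(\ell)<3T-5\Delta.\tag{A.1}$$

We use the following elementary facts.

- A Poisson variable of mean $t$ has no atom larger than $t^{-1/2}$. By unimodality, it lies in a given residue class modulo $d$ with probability within $t^{-1/2}$ of $1/d$.
- An infinite buffer queue started at $x$ has length $\max\{x+A-S,\ q^0\}$, where $q^0$ is the length of the same queue started empty. For an $M/M/1$ queue with load $\rho<1$, $P(q^0\ge j)\le\rho^j$ at all times.

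The *fluid path* from time $nT$ starts at $q_n$, has slope $\lambda_i-c$ in slot $i$, and is reflected at $0$ and $B$.

**Lemma A.1** Given the history up to time $nT$, the queue stays within $2\Delta$ of the fluid path throughout the next $j$ slots, except with probability $CLjT^{-1/2}$.

**Proof** Let $Z(t)$ be the net input $A-S$ since time $nT$, minus the net fluid input. It is the sum of compensated counting processes of total intensity at most $\Lambda+2$, and the integral of the centered uncontrolled rate.

By Condition (A), the Poisson equation for the centered rate has a solution bounded by $1/\alpha$. Hence this integral differs by at most $2/\alpha$ from a martingale whose increments over unit intervals are bounded by $1+2/\alpha$. Doob's inequality gives $P(\sup|Z|>\Delta)\le CLjT/\Delta^2$.

While the queue is above the fluid path, reflection can only reduce their difference. The same holds while it is below. The difference is therefore bounded by the oscillation of $Z$, which is at most $2\sup|Z|$. □

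It is convenient to turn time averages into probabilities. Concatenate independent copies of the first $N$ slots in both directions, each copy starting from the given initial state. Place the origin at a uniformly chosen slot of one copy. The resulting process is stationary.

Let $\mathcal F_n$ contain the position of the origin and the history up to the start of slot $n$. Let $b_n$ indicate that slot $n$ is a burst, and put

$$b'_n=b_{n+m},\qquad a_n=n-\max\{i\le n:b_i=1\},\qquad \pi_n=P(b'_n=1\mid\mathcal F_n).$$

We call $a_n$ the *age* of slot $n$. The sequences $b$ and $b'$ have the same law. By (2.1), and because the initial state is deterministic,

$$b_i\text{ is }\mathcal F_n\text{-measurable for all }i\le n+M.\tag{A.2}$$

Let $G_n\in\mathcal F_n$ be the event that $|q_n-y(a_{n-1})|\le2\Delta$ and that slot $n$ is not among the first $2\ell$ or the last $m$ slots of its copy. On $G_n$, we have $b'_n=1$ exactly when $f(q_{n+1})=\Lambda$.

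**Lemma A.2** There are numbers $\kappa\in[L^{-k-1},L^{-k}]$ and $p\ge\nu$ such that $P(G_n^c)\le\kappa^2$ and, on $G_n$,

1. $|\pi_n-(1-\kappa)|\le\kappa^2$ if $a_n=0$;
2. $\pi_n\le\kappa^2$ if $0<a_n<\ell$;
3. $\pi_n\ge p$ if $a_n=\ell$;
4. $\pi_n\le6pL^{-6}$ if $\ell<a_n\le2\ell$;
5. $\pi_n\ge\nu$ if $a_n>2\ell$.

**Proof** Consider a burst that starts with a full buffer and some fixed modulating state. Let $\kappa$ be the probability that it ends at a level where $f=0$.

The free space $B-q$ is dominated by an initially empty $M/M/1$ queue with load $1/\Lambda$, so $\kappa\le L^{-k}$. With probability at least $e^{-2}L^{-k}/k!$, the last $1/L$ time units of the slot contain $k$ potential services and no arrival. By Lemma A.1, the final level exceeds $3T$ except with probability $CL^{-2k-5}$. Hence $\kappa\ge L^{-k-1}$.

Next apply Lemma A.1 to the $2\ell$ slots before slot $n$. A burst takes the fluid path to $B$, and $2\ell$ slots without a burst take it to $0$. The fluid path therefore ends at $y(a_{n-1})$. Thus

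$$P(G_n^c)\le CL^2T^{-1/2}+(2\ell+m)/N\le CL^{-2k-4}\le\kappa^2.$$

From now on we condition on $\mathcal F_n$ and assume $G_n$. Except with probability $CL^{-2k-5}$, the conclusion of Lemma A.1 holds in slot $n$, and then

$$|q_{n+1}-y(a_n)|\le4\Delta.\tag{A.3}$$

Together with (A.1), this proves part 2.

For part 1, couple two bursts that have different initial states. Use the same potential services and ABR arrivals, and use the same uncontrolled arrivals once the modulating processes have met. They can be made to meet by time $T/2$, except with probability $(1-\alpha)^{\lfloor T/2\rfloor}$.

Both queues dominate an initially empty queue fed by the ABR arrivals alone. By Chebyshev's inequality, that queue first reaches $B$ in $(T/2,T]$, except with probability $CL/T$. The two queues agree from that moment on. The total error is below $\kappa^2$, which proves part 1.

For parts 3 and 4, let $Y=q_n+A-S$, with $A$ and $S$ counted over slot $n$. Here $S$ is Poisson with mean $T$ and is independent of $A$. Outside the exceptional event above, the buffer does not fill, so $q_{n+1}=\max\{Y,q^0\}$. Also $P(q^0\ge h)\le\rho_1^h\le L^{-3j_0-9}$. Apart from these two events, $q_{n+1}\ge h$ implies $q_{n+1}=Y$.

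Put $j_*=j(y(\ell))$, so that $j_*\le j_0$, and let $p=\frac12L^{-3j_*-3}$. Then $p\ge\nu$ by (3.1). If $a_n=\ell$, all levels allowed by (A.3) lie in $(T,3T]$ and have grade at most $j_*+1$. Therefore

$$\pi_n\ge P(L^{3j_*+3}\text{ divides }Y)-L^{-3j_0-9}-CL^{-2k-5}\ge p.$$

If $a_n>\ell$, the allowed levels are at most $y(\ell)-c_0T+4\Delta$, so they have grade at least $j_*+3$. Therefore

$$\pi_n\le P(L^{3j_*+9}\text{ divides }Y)+P(Y=h)+L^{-3j_0-9}+CL^{-2k-5}\le3L^{-3j_*-9}=6pL^{-6}.$$

In part 5 we have $q_n\le2\Delta$. By comparison with an $M/M/1$ queue of load $\rho_1$, the node is empty at time $(n+1)T-h$ with probability at least $c_0-C/T\ge c_0/2$. Given this and the modulating path, the last $h$ time units contain exactly $h$ arrivals and no potential service with probability at least

$$e^{-2h}(\rho_0h)^h/h!\ \ge\ (\rho_0e^{-2})^h.$$

Now use (3.1). □

Call slot $n$ a *death* if $(b_n,b'_n)=(1,0)$, and a *birth* if $(b_n,b'_n)=(0,1)$. A birth at $n$ is *regular* if $a_n=\ell$ and the burst at $n-\ell$ does not die. Slot $n$ is *disturbed* if the slots within distance $\ell^2+2\ell$ of it include either two deaths, or a death and a slot of age at least $\ell$.

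**Lemma A.3** We have

$$P(a_0\ge\ell)\le CL^{-9},\qquad P(0\text{ is disturbed})\le CL^{-5}\kappa,\qquad P(0\text{ is an irregular birth})\le CL^{-5}\kappa.$$

**Proof** Since $b_0$ and $b'_0$ have the same law, a birth and a death at $0$ are equally likely. By Lemma A.2, this common probability is at most $\kappa+2\kappa^2\le2\kappa$. Parts 3 and 5 of that lemma then give

$$P(a_0=\ell)\le3\kappa/p,\qquad P(a_0>2\ell)\le3\kappa/\nu.\tag{A.4}$$

By stationarity, $P(a_0=j)$ is nonincreasing in $j$. Hence $P(a_0\ge\ell)\le3(\ell+2)\kappa/\nu\le CL^{-9}$.

For $i<j$, conditioning on $\mathcal F_j$ shows that both slots are deaths with probability at most $5\kappa^2$. If $|i-j|\le M$, then $a_j$ is $\mathcal F_i$-measurable by (A.2). So

$$P(i\text{ is a death},\ a_j\ge\ell)\le2\kappa P(a_0\ge\ell)+\kappa^2\le CL^{-9}\kappa.$$

Summing over at most $CL^4$ pairs proves the second bound.

For the third, we separate irregular births by age. Ages below $\ell$ contribute at most $2\kappa^2$. An irregular birth of age $\ell$ is disturbed. By (A.4), ages in $(\ell,2\ell]$ contribute at most

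$$\ell\,(3\kappa/p)\,6pL^{-6}+\kappa^2\le CL^{-5}\kappa.$$

Finally, let $a'_0$ be the age of slot $0$ in $b'$. It has the same law as $a_0$, so the remaining births have probability at most

$$P(a_0>2\ell,\ a'_0\le2\ell)=P(a_0\le2\ell,\ a'_0>2\ell).$$

On the event on the right, $[-2\ell,0]$ contains a burst, and all its bursts die. If it contains only one burst, it also contains $\ell$ consecutive slots without a burst. In every case, slot $0$ is disturbed. □

Call a burst a *head* if its distance from the preceding burst is not a multiple of $\ell$. Heads mark the spacing errors described in Section 3.

**Lemma A.4** $P(0\text{ is a head})\le CL^{-2}$.

**Proof** Define $\psi(0)=0$ and

$$\psi(x)=\tfrac32-\tfrac12\big((1-x/\ell^2)^+\big)^2,\qquad x>0.$$

On $(0,\infty)$ this function is nondecreasing and concave, with values in $[1,3/2]$. For every $x>0$,

$$\psi(x+\ell)+\psi((x-\ell)^+)-2\psi(x)\le-\ell^{-2}\,\mathbf 1\{x\le\ell^2-\ell\}.\tag{A.5}$$

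Indeed, the left side is at most $-1/2$ for $x\le\ell$. It equals $-\ell^{-2}$ for $\ell<x\le\ell^2-\ell$, and it is nonpositive for larger $x$.

For a stationary random set $Q\subset\mathbb Z$, let

$$\Psi(Q)=E\big[\mathbf 1\{0\in Q\}\,\psi(\text{distance from }0\text{ to the next point of }Q)\big].$$

This is the expected sum of $\psi$ over the gaps of $Q$, per slot. Let $Q$ and $Q'$ be the sets of heads of $b$ and $b'$. They have the same law, so $\Psi(Q')=\Psi(Q)$. We pass from $b$ to $b'$ by first removing the deaths and then adding the births.

*Deaths.* Let $\sigma(i)$ be the first surviving burst at or after $i$. Surviving bursts occur infinitely often in both directions, since the copies are independent and each contains one with positive probability.

Let $Q_1$ be the set of heads after the deaths are removed. If a sum of gaps is not a multiple of $\ell$, then one of those gaps is not. Hence $Q_1\subset\sigma(Q)$. Merging gaps cannot increase the sum of $\psi$, because $1\le\psi\le3/2$ on positive gaps. Let $g$ denote the first head of $b$ after $0$. By stationarity,

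$$\Psi(Q_1)\le\Psi(\sigma(Q))=E\big[\mathbf 1\{0\in Q\}\,\psi(\sigma(g)-\sigma(0))\big].$$

Suppose that $0\in Q$ and that $0$ is not disturbed. We claim that

$$\begin{aligned}\psi(\sigma(g)-\sigma(0))-\psi(g)\ \le\ &\mathbf 1\{0\text{ dies}\}\big[\psi((g-\ell)^+)-\psi(g)\big]\\&+\mathbf 1\{g\text{ dies}\}\big[\psi(g+\ell)-\psi(g)\big].\end{aligned}\tag{A.6}$$

If $g>\ell^2+\ell$, the right side is zero and the left side is nonpositive. If neither burst dies, both sides are zero. In the remaining case, $[0,g+\ell]$ contains exactly one death, and all its slots have age below $\ell$.

- If $0$ dies, then $\sigma(g)=g$. The next burst after $0$ is either $g$ or a burst at $\ell$ that is not a head.
- If $g$ dies, then $\sigma(0)=0$ and $\sigma(g)\le g+\ell$.

This proves (A.6).

For $j\le\ell^2+\ell$, the event $\{0\in Q,\ g=j\}$ belongs to $\mathcal F_0$ by (A.2). By Lemma A.2, its intersection with either $\{0\text{ dies}\}$ or $\{j\text{ dies}\}$ has probability within $2\kappa^2$ of $\kappa P(0\in Q,\ g=j)$. Take expectations in (A.6), and use (A.5) and Lemma A.3. We obtain

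$$\Psi(Q_1)-\Psi(Q)\le-\kappa\ell^{-2}P(0\in Q,\ g\le\ell^2-\ell)+CL^{-5}\kappa.\tag{A.7}$$

*Births.* Each regular birth lies at distance $\ell$ from the preceding surviving burst. Adding all regular births therefore leaves the set of heads unchanged.

An irregular birth can change the status only of its own slot and of the next burst. So the symmetric difference of $Q_1$ and $Q'$ has density at most $CL^{-5}\kappa$. Each point of that difference affects at most two terms of the sum over gaps. Hence $\Psi(Q')-\Psi(Q_1)\le CL^{-5}\kappa$.

Add this to (A.7) and use $\Psi(Q')=\Psi(Q)$. The result is

$$P(0\in Q,\ g\le\ell^2-\ell)\le CL^{-3}.$$

Heads followed by a longer gap have density at most $1/(\ell^2-\ell)$. □

**Proof of Theorem 2.1** A burst that is not a head is preceded by a gap of at least $\ell$, so such bursts have density at most $1/\ell$. By Lemma A.4, the mean ABR rate over the $N$ slots satisfies

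$$\Lambda P(b_0=1)\le(L+2)\Big(\frac{c}{L-3}+\frac{C}{L^2}\Big)\le c+\frac CL.\tag{A.8}$$

On $G_0\cap\{a_{-1}<\ell\}$, (A.1) gives $q_0>3T$. The conditional mean number of unused services in slot $0$ is then at most $E(S-3T)^+\le1$. In all other cases it is at most $T$. By Lemmas A.2 and A.3,

$$\frac{E\,U(0,NT]}{NT}\le\frac1T+\kappa^2+CL^{-9}\le\frac CL.$$

The expected number of uncontrolled arrivals is at most $(1-c)NT+1/\alpha$. Hence (2.2) and (A.8) give

$$\frac{E\,R(0,NT]}{NT}\le\frac CL+\frac{B+1/\alpha}{NT}\le\frac CL.$$

Thus $W_N\le C/L$. Take $L=\lceil C'/\epsilon\rceil$ with $C'$ a sufficiently large constant. The theorem now follows from (3.2) and the bound on the measure of $\mathcal E$. □

We turn to monotone tables. From now on, $(B,T,f)$ is any $(\epsilon,K)$-efficient design with $f$ nonincreasing, and $\mathcal E$ is its exceptional set. The uncontrolled stream is Poisson with rate $\rho=1-c$, where $c\notin\mathcal E$. Put $\eta=(c_1-c_0)/8$.

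We represent successive round trips by an array of queues $x^r(t)$, $t\in\mathbb R$, with rows $r=0,1,\dots$. Each row has buffer $B$, its own potential services, and its own unit intensity Poisson process on $\mathbb R\times[0,\rho+f(0)]$. The arrivals to row $r$ in slot $i$ are the points of height at most $\rho+\lambda^r_i$, where

$$\lambda^0_i=f(B),\qquad \lambda^{r+1}_i=f\big(x^r((i+1)T)\big).$$

Define each row as the increasing limit of queues started empty in the remote past. The array is stationary under shifts by $T$. Let $w_r$ be the expected waste of row $r$ per unit time.

We use the Harris–FKG inequality for Poisson processes ([12], Theorem 20.4). It states that two bounded functions of a Poisson process have nonnegative covariance if both are nondecreasing in the points of a given region and nonincreasing in the points of its complement.

Row $r$ is nondecreasing in its own arrival points. It is nonincreasing in its potential services and in row $r-1$. Take the region to consist of the arrivals of even rows and the services of odd rows. It follows that any two events, each increasing in $x^r$ or decreasing in $x^{r+1}$, are positively correlated. The same holds with the two directions exchanged.

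**Lemma A.5** For every $n\ge K$, we have $w_0+\dots+w_{n-1}\le n\epsilon$.

**Proof** Start the original system with $q_0=\dots=q_{-M}=B$. For $0\le i<m$, drive its slot $rm+i$ by the Poisson points in slot $i$ of row $r$.

Call a slot of a row *clearing* if it has no arrival point at any height and at least $B$ potential services. Such a slot empties the queue, whatever its initial level and rate. Let $\tau_0$ be the first nonnegative clearing slot of row $0$, and let $\tau_r$ be the first clearing slot of row $r$ after $\tau_{r-1}$.

By induction, round trip $r$ of the original system agrees with row $r$ in all slots $\tau_r<i<m$. The number of Poisson points in slots $0,\dots,\tau_r$ has a finite mean that does not depend on $M$. Hence $W_{nm}\to n^{-1}\sum_{r<n}w_r$ as $M\to\infty$. □

Let $J\ge1$ be an integer and put $n_0=\lceil4J/(\eta T)\rceil$. The next arguments have a lower and an upper version. A sample is *extreme* if it is at most $J$ in the lower version, or at least $B-J$ in the upper version. Let $u_r(n)$ be the probability that none of $n$ consecutive samples of row $r$ is extreme. Positive correlation gives

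$$u_r(2n)\ge u_r(n)^2.\tag{A.9}$$

**Lemma A.6** In either version, $w_r\le10^{-6}\eta/J$ implies $u_r(n_0)\ge1/8$.

**Proof** Suppose that $u_r(n_0)<1/8$, and put $H=65J/\eta$. We first show, in the lower version, that $P(x^r(t)\le H)\ge3/4$ for every $t$.

If $n_0\ge2$, then $n_0T\le8J/\eta$. With probability at least $7/8$, the interval $(t,t+n_0T]$ contains an extreme sample. With probability at least $7/8$, it contains at most $8n_0T$ potential services. Together these imply $x^r(t)\le H$.

If $n_0=1$, we may take $t\in[0,T]$. Let $z$ be the queue started empty at time $0$ and driven by the same points. Then $z\le x^r\le x^r(0)+z$. Given the rate in the slot, $z$ is a birth and death process started at its lowest state, so it is stochastically increasing in time. Hence

$$P(z(t)\le J)\ge P(z(T)\le J)\ge P(x^r(T)\le J)\ge7/8.$$

Since also $P(x^r(0)\le J)\ge7/8$, we get $P(x^r(t)\le2J)\ge3/4$.

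In the upper version, use the interval $(t-n_0T,t]$ in the first case and a queue started full in the second. This gives $P(B-x^r(t)\le H)\ge3/4$.

Now take any interval of length $(20H)^2$. With probability at least $1/2$, the queue lengths at its ends differ by at most $H$. The counts $A$ and $S$ for this interval are independent, so

$$P(|A-S|\le2H)\le\frac{4H+1}{20H}\le\frac14.$$

By (2.2), $U+R\ge H$ with probability at least $1/4$. Thus $w_r\ge1/(1600H)>10^{-6}\eta/J$. □

**Remark** The last paragraph applies to the original system, with any table and with $H=B$, once $D\ge400B^2$. In that case the rates over the interval are fixed before it begins. This gives the bound $B\ge1/(1600\epsilon)$ stated in Section 2.

Now fix $J=\lfloor10^{-6}\eta/(3\epsilon)\rfloor$, taking $\epsilon$ small enough that $J\ge1$. Put $d=\lceil\log_2B\rceil$.

**Lemma A.7** Suppose that $(d+1)\epsilon\le\eta/2000$. Then $J<B$, and for every $c\in[c_0,c_1]\setminus\mathcal E$,

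$$f(J)\ge c-\eta,\qquad f(B-J)\le c+\eta.$$

**Proof** By Lemma A.5, the long run average over $r$ of

$$w_r+\frac{w_{r+1}+\dots+w_{r+d+1}}{d+1}$$

is at most $2\epsilon$. So there is an $r_0$ with $w_{r_0}\le3\epsilon$ and $w_r\le3\eta/2000$ for $r_0<r\le r_0+d+1$. Lemma A.6 gives $u_{r_0}(n_0)\ge1/8$ in both versions. In particular, $J<B$.

Suppose that $f(J)<c-\eta$, and use the lower version. Fix $n\ge n_0$. Let $F$ be the event that row $r$ has no extreme sample at the ends of slots $0,\dots,2n-1$. Let $F'$ be the event that row $r+1$ has an extreme sample at one of the times $0,T,\dots,(n-1)T$. These events are positively correlated.

On $F$, the net input to row $r+1$ has drift at most $-\eta$ throughout $(0,2nT]$. On $F\cap F'$, condition on the preceding rows and on row $r+1$ up to its first extreme sample at a nonnegative time. By (2.2), the expected number of unused services from that sample until time $2nT$ is at least $\eta nT-J\ge\frac34\eta nT$. Therefore

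$$\big(1-u_{r+1}(n)\big)\,u_r(2n)\le3w_{r+1}/\eta.\tag{A.10}$$

Similarly, $n$ slots with drift at most $-\eta$ produce at least $\eta nT-B$ unused services in expectation. So

$$u_r(n)\le2w_{r+1}/\eta\quad\text{if }nT\ge2B/\eta.\tag{A.11}$$

Let $r_0\le r<r_0+d$ and suppose that $u_r(n)\ge1/8$. By (A.9) and (A.10),

$$1-u_{r+1}(n)\le64\cdot9/2000<1/2.$$

Another use of (A.9) gives $u_{r+1}(2n)\ge1/8$. After $d$ steps we reach $u_{r_0+d}(2^dn_0)\ge1/8$. This contradicts (A.11), because $2^dn_0T\ge4B/\eta$.

If $f(B-J)>c+\eta$, use the upper version. The drift is then at least $\eta$, and the same estimates hold with rejected packets in place of unused services. □

**Proof of Theorem 2.2** If $(d+1)\epsilon>\eta/2000$, then $B\ge2^{\eta/(2000\epsilon)-2}$, which gives the claim for small $\epsilon$. So we may assume that Lemma A.7 applies and that $\epsilon<\eta/4$.

Each of the intervals $[c_0,c_0+\eta]$, $[c_0+3\eta,c_0+5\eta]$ and $[c_1-\eta,c_1]$ contains a point outside $\mathcal E$. Apply Lemma A.7 to the first and third points, and let $c$ be the second. Then

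$$f\ge c+\eta\ \text{ on }[0,J],\qquad f\le c-\eta\ \text{ on }[B-J,B].$$

Consider the array for this $c$. In an even row, call a slot *driven* if its rate is at most $c-\eta$, and *saturated* if it ends at a level at most $J$. In an odd row, the corresponding conditions are a rate at least $c+\eta$ and a final level at least $B-J$. All slots of row $0$ are driven. A saturated slot of row $r$ makes the same slot of row $r+1$ driven.

Put $n_1=\lceil16B/\eta\rceil$. Say that a slot *fails* if it is the last of $n_1$ consecutive driven slots and is not saturated.

We bound the probability of a failure by conditioning on the preceding rows. Over driven slots of an even row, $x^r$ is dominated by an $M/M/1$ queue started at $B$, with arrival rate $1-\eta$ and service rate $1$. In an odd row the same holds for $B-x^r$, with rates $1$ and $1+\eta$.

In either case, the comparison queue started empty exceeds $J$ with probability at most $e^{-\eta J/2}$. For its net input over time $n_1T\ge16B/\eta$, Chernoff's bound gives

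$$P(B+A-S>0)\le\exp(\eta B-n_1T\eta^2/8)\le e^{-\eta J}.$$

So a given slot fails with probability at most $2e^{-\eta J/2}$.

Fix $n_1$ consecutive slots in a row $r<K$. If one of them is not driven, we can trace unsaturated slots back through the rows until we reach a failure. Each step moves left by fewer than $n_1$ slots, so the failure lies in a fixed set of at most $K^2n_1$ slots.

Suppose that $4K^2n_1\le e^{\eta J/2}$. Then the chosen $n_1$ slots are all driven with probability at least $1/2$. In that case, (2.2) shows that their expected waste is at least $\eta n_1T-B\ge\eta n_1T/2$. Thus $w_r\ge\eta/4>\epsilon$ for every $r<K$, which contradicts Lemma A.5.

We conclude that $4K^2n_1>e^{\eta J/2}$. Since $n_1\le17B/\eta$,

$$(BK)^2\ge\frac{\eta}{68}\,e^{\eta J/2}.$$

As $J=\lfloor10^{-6}\eta/(3\epsilon)\rfloor$, the theorem follows for a sufficiently small $\delta$. □
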